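# On the maximum error of a multivariate density estimate when the shape of the window is chosen with hindsight

Claude

*Autonomous unpublished manuscript*

In dimension $d\ge2$ the window of a kernel density estimate can be stretched and rotated without changing its volume $h^d$. Suppose that this is done separately at each point, with knowledge of both the sample and the density, and with axis ratio at most $R$. For the associated Gaussian process on a compact interval, the least attainable maximum error is found to first order as $h\to0$ and $R\to\infty$. Above a sharp threshold it is exactly zero with probability tending to one. With $L=d\log(1/h)$, the threshold is an explicit multiple of

$$\frac{L\log L}{\log\log L}\quad(d=2),\qquad L^{2/d}\quad(d=4,6,\dots),\qquad \Big(\frac{L}{\log^2L}\Big)^{2/(d-1)}\quad(d=3,5,\dots).$$

The density is assumed uniformly continuous, and positive on the interval. The kernel is spherically symmetric and Lipschitz, has at most Gaussian tails, and satisfies a non-degeneracy condition which is automatic for probability densities. The results also hold for the centred estimate if $nh^d$ grows faster than every power of $\log n$.

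## 1. Introduction and summary of results

Let $d\ge2$, and let $I$ be a compact $d$-dimensional interval with non-empty interior. Let $f$ be a uniformly continuous density on $\mathbb R^d$ which is positive on $I$, and put $M=\sup_If$. The kernel $\delta$, which may take both signs, is to satisfy the following.

- (i) $\delta(z)$ depends only on $|z|$.
- (ii) $\delta$ is Lipschitz, and $|\delta(z)|+|\nabla\delta(z)|\le Ce^{-c|z|^2}$ almost everywhere, for some $C,c>0$.
- (iii) $\gamma=\int|z|^{-d/2}\delta(z)\,dz\ne0$.

We call these assumptions on $f$ and $\delta$ conditions (1). They admit the normal, Epanechnikov and biweight kernels. Write $\sigma^2=\int\delta^2$.

A *shape* is a real $d\times d$ matrix of determinant one. Let $\mathcal A_R$ be the set of shapes whose largest singular value is at most $R$ times their smallest, and put $\delta_A(z)=\delta(A^{-1}z)$. Given independent observations $X_1,\dots,X_n$ from $f$ and a window width $h=h(n)\to0$, define

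$$f_n(x,A)=n^{-1}h^{-d}\sum_{i=1}^n\delta_A\{h^{-1}(x-X_i)\}.$$

Let $\rho(x,A)$ be the continuous centred Gaussian process with the covariance of $n^{1/2}f_n(x,A)$, and put $L=d\log(1/h)$.

For each fixed $A$, Theorem A of Silverman (**13**) gives

$$(2Mh^{-d}L)^{-1/2}\sup_{x\in I}|\rho(x,A)|\xrightarrow{p}\sigma. \tag{2}$$

Thus all shapes are equally good when one is fixed in advance. We ask how much is gained by choosing the shape afterwards, point by point. The quantity to be studied is

$$E_n=\sup_{x\in I}\ \min_{A\in\mathcal A_R}|\rho(x,A)|,\qquad R=R(n). \tag{3}$$

It is the best possible lower bound for the maximum error of every rule that selects a shape in $\mathcal A_R$ at each point, whatever information the rule uses.

The analogue of (2) for the estimate is given by Giné and Guillou (**9**), and a version uniform in the window width by Varron and Van Keilegom (**15**). The closest result is the functional law of Mason (**11**). It treats a fixed class of kernels, which here means bounded $R$, and it does not resolve errors of smaller order than that in (2). Terrell and Scott (**14**) used the local shape of the window to reduce the bias. Devroye and Lugosi (**8**) considered ideal local window widths on the line, under $L^1$ loss. I know of no earlier result on (3) when $R\to\infty$.

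Some constants are needed. Let $m=\lfloor d/2\rfloor$, let $\omega$ be the area of the unit sphere in $\mathbb R^d$, and let $B_k=\int_{-\infty}^\infty\operatorname{sech}^{k/2}s\,ds$. Define $\kappa=\kappa(R)>0$ by

$$\kappa^2=\begin{cases}c_d\gamma^2R^{-m}\log R,& c_d=\dfrac{4^m}{\omega B_d^2},& d\text{ even},\\[3mm] c_d\gamma^2R^{-m}/\log R,& c_d=\dfrac{4^m\,d\,B_1^2}{(d-1)\,\omega B_d^2},& d\text{ odd}.\end{cases}$$

With $\lambda=c_d\gamma^2/\sigma^2$, define the critical ratio $R_c$ by

$$R_c^{\,m}=\begin{cases}\lambda L\log L/\log\log L,& d=2,\\ \lambda L/\{m(m-1)\},& d=4,6,\dots,\\ \lambda L/(\log L)^2,& d=3,5,\dots.\end{cases}$$

For example, the Epanechnikov kernel in the plane has $\lambda=32/(3\pi^2)$.

**THEOREM A.** *Under conditions (1), if $R\to\infty$ at any rate, then*

$$\frac{E_n}{\kappa(R)\,(2Mh^{-d}L)^{1/2}}-\Big\{1-\Big(\frac R{R_c}\Big)^{m/2}\Big\}_+\xrightarrow{p}0.$$

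**THEOREM B.** *Assume conditions (1). If $\liminf R/R_c>1$, then $\operatorname{pr}(E_n=0)\to1$. If $\limsup R/R_c<1$, then $h^{d/2}E_n\to\infty$ in probability.*

**THEOREM C.** *Assume conditions (1), and that $nh^d/(\log n)^K\to\infty$ for every $K$. Then Theorems A and B hold with $\rho$ replaced in (3) by $n^{1/2}\{f_n(x,A)-\mathbb Ef_n(x,A)\}$.*

*They also hold for $n^{1/2}\{f_n(x,A)-f(x)\}$ if, in addition, $\int\delta=1$, $f$ has bounded second derivatives and $nh^{d+4}L^8\to0$.*

*Note.* In the last case, an axis ratio $(1+\epsilon)R_c$ suffices, with probability tending to one, to make the estimate equal to $f$ at every point of $I$. With ratio $(1-\epsilon)R_c$, no selection rule can even bring the maximum error down to the order $(nh^d)^{-1/2}$ of the error at a single point. The minimizing shape depends on $f$, so these results are limits on selection rules and do not supply one.

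The main step is to find the probability that the error at one point has the same sign for all shapes. It is governed by a minimum energy problem, as for high minima over a fixed index set (Adler, Moldavskaya and Samorodnitsky (**1**)). There is also an entropic repulsion term, of the kind found for the lattice free field by Bolthausen, Deuschel and Zeitouni (**3**). Related hole probabilities in the hyperbolic plane are studied in (**5**). For $d=2$ the order of the energy is the one familiar from Córdoba's estimate (**6**) for overlapping thin rectangles.

Our field has no Markov property to exploit. Instead we combine Gaussian isoperimetry with the exceedance measures of Cramér and Leadbetter (**7**), which were also used in (**13**).

## 2. Proofs of Theorems

The letters $C,c$ denote positive constants depending only on $d,\delta,f$ and $I$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$. For matrices, $\|\cdot\|$ is the operator norm.

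The singular values of a shape are written $e^{\alpha_1}\ge\dots\ge e^{\alpha_d}$, so that $\sum\alpha_i=0$, and $e^\alpha$ is the corresponding diagonal matrix. The set $\mathcal A_R$ is compact, connected and closed under inversion. Its members have norm at most $R$, and $\mathcal A_R\mathcal A_S\subset\mathcal A_{RS}$. Put

$$T=\log R,\qquad v=\lfloor d^2/4\rfloor,\qquad u=\begin{cases}(2\log T)^{1/2},&d=2,\\ \{2(v-m)T\}^{1/2},&d\ge3.\end{cases}$$

As $R\to\infty$ we have $u\to\infty$, and

$$R^v\kappa^2\ \text{ and }\ R^vT^{d-2}\kappa^2\ \text{ are both }\ \exp[\{\tfrac12+o(1)\}u^2]. \tag{4}$$

Three standard facts about a continuous centred Gaussian process $X$ on a compact set will be used.

(a) *Dudley's bound* ((**2**), inequality (4.9)). Let $N(\epsilon)$ be the covering number in the metric $\{\mathbb E(X_s-X_t)^2\}^{1/2}$. The expected oscillation of $X$ over distances at most $a$ is bounded by a universal multiple of $\int_0^a\{\log N(\epsilon)\}^{1/2}d\epsilon$.

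(b) *Isoperimetry* (**4**). If $\operatorname{pr}(X\in\mathcal E)\ge\Phi(a)$, then a Borel set at Cameron–Martin distance more than $r$ from $\mathcal E$ has probability at most $1-\Phi(a+r)$. Also $\operatorname{pr}(\sup|X|>\mathbb E\sup|X|+z)\le\exp\{-z^2/(2\sup\operatorname{var}X)\}$.

(c) *The correlation inequality* (**12**). The probability that $X$ lies in each of several closed symmetric convex sets is at least the product of the separate probabilities.

We next define the distribution of shapes which turns out to be extremal. Let $J=[-\frac12\Lambda,\frac12\Lambda]$, where $\Lambda=2mT/d$. Let $\mu$ be the law of $Ue^\alpha$, where $U$ is uniform on the rotation group and $\alpha$ is chosen independently as follows.

- If $d$ is even, $m$ coordinates of $\alpha$ equal $\frac12T$ and $m$ equal $-\frac12T$.
- If $d$ is odd, the middle coordinate $y$ is uniform on $J$. Of the others, $m$ equal $\frac12T-y/(2m)$ and $m$ equal $-\frac12T-y/(2m)$.

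In both cases $\mu$ is carried by $\mathcal A_R$, and $\sum_{i<j}(\alpha_i-\alpha_j)=vT$ on its support.

**LEMMA 1.** *Let $R,S\ge2$. The set $\mathcal A_R$ can be covered by at most $CR^vT^{d-2}$ sets of the form $A\mathcal A_4$. For any shapes $A$ and $A'$,*

$$\mu(A\mathcal A_S)\le CS^{v+1}R^{-v}, \tag{5}$$

$$\langle|\delta_A|,|\delta_{A'}|\rangle\le CS^{-1/2}\quad\text{if }A'\notin A\mathcal A_S. \tag{6}$$

*For $A,A'\in\mathcal A_R$ and $\xi\in\mathbb R^d$, both the supremum norm and the $L^2$ norm of $\delta_A-\delta_{A'}(\cdot+\xi)$ are at most*

$$CR(\|A-A'\|+|\xi|). \tag{7}$$

*Proof.* In the coordinates $Ue^\alpha U'$, with $U,U'$ rotations, Haar measure on the group of shapes is

$$\prod_{i<j}\sinh(\alpha_i-\alpha_j)\,d\alpha\,dU\,dU'$$

((**10**), Chapter I, §5). Since $\sum_{i<j}(\alpha_i-\alpha_j)\le v(\alpha_1-\alpha_d)$, the Haar measure of $\mathcal A_R$ is at most

$$C\int_0^Tt^{d-2}e^{vt}\,dt\le CR^vT^{d-2}.$$

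Take a maximal disjoint family of sets $A_j\mathcal A_2$ with $A_j\in\mathcal A_R$. They lie in $\mathcal A_{2R}$, which bounds their number, and the sets $A_j\mathcal A_4$ cover $\mathcal A_R$.

For (5), condition on $\alpha$ in the definition of $\mu$, and let $\mathcal U=\{U:Ue^\alpha\in A\mathcal A_S\}$. Fix a non-empty bounded open set of vectors $\beta$ in the hyperplane $\sum\beta_i=0$, all having $\beta_i-\beta_{i+1}>1$. The matrices $Ue^{\alpha+\beta}U'$ with $U\in\mathcal U$ lie in $A\mathcal A_{CS}$, and they fill Haar measure at least $cR^v\operatorname{pr}(U\in\mathcal U)$. Since $A\mathcal A_{CS}$ has measure at most $CS^{v+1}$, (5) follows.

For (6), let $e^{\beta_1}\ge\dots\ge e^{\beta_d}$ be the singular values of $A^{-1}A'$. By (ii) and a Gaussian integration, the inner product is at most $C\prod\operatorname{sech}^{1/2}\beta_i\le Ce^{-(\beta_1-\beta_d)/2}$.

For (7), put $\Delta=R(\|A-A'\|+|\xi|)$. We may assume $\Delta\le\frac12$. At the point $Az$ the two arguments of $\delta$ differ by at most $\Delta(1+|z|)$, so the two functions differ by at most $C\Delta e^{-c|z|^2}$. ∎

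The next lemma solves the minimum energy problem asymptotically. It is here that the parity of $d$ enters.

**LEMMA 2.** *As $R\to\infty$,*

$$\Big\|\int\delta_A\,\mu(dA)\Big\|\sim\kappa,\qquad\Big\|\int|\delta_A|\,\mu(dA)\Big\|=O(\kappa). \tag{8}$$

*Moreover there are functions $g=g_R$ such that*

$$\|g\|\sim1/\kappa,\qquad\langle g,\delta_A\rangle\ge1\quad\text{for all }A\in\mathcal A_R. \tag{9}$$

*Proof.* Changing the sign of $\delta$ if necessary, take $\gamma>0$. We first reduce the problem to one dimension.

For a function $G$ on the line, put $\tilde G(z)=|z|^{-d/2}G(\log|z|)$, so that $\|\tilde G\|^2=\omega\int G^2$. Define $q$ by $\delta=\tilde q/\omega$. Then $q$ is continuous, $\int q=\gamma$ and $|q|\le C\operatorname{sech}^{d/2}$. With $\theta$ uniform on the unit sphere, define a positive measure $\nu_A$ on the line by

$$\int G\,d\nu_A=\mathbb E\{|A\theta|^{-d/2}G(\log|A\theta|)\}.$$

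Polar coordinates give

$$\langle\tilde G,\delta_A\rangle=\int\tilde G(Az)\,\delta(z)\,dz=\int G(s)\,(q*\nu_A)(s)\,ds. \tag{10}$$

Evaluating $\int\exp(-|z|^2-e^{-2s}|Az|^2)\,dz$ in both polar and Cartesian coordinates gives

$$(\operatorname{sech}^{d/2}*\,\nu_A)(s)=P_A(s),\qquad\text{where }P_A(s)=\prod_{i=1}^d\operatorname{sech}^{1/2}(\alpha_i-s). \tag{11}$$

Put $H=2^mR^{-m/2}$ for even $d$, and $H=2^mR^{-m/2}B_1/\Lambda$ for odd $d$. In both cases

$$\kappa^2=\omega^{-1}(\gamma/B_d)^2H^2\Lambda. \tag{12}$$

*Proof of (8).* Let $\nu$ and $P$ be the $\mu$-averages of $\nu_A$ and $P_A$. Call the first $m$ and the last $m$ factors in (11) the outer factors.

On the support of $\mu$ the product of the outer factors is at most $2^mR^{-m/2}$. It is asymptotic to this value when $s$ lies between the two groups of coordinates and its distance from both tends to infinity. For odd $d$ there is also the factor $\operatorname{sech}^{1/2}(y-s)$, to be averaged over $y\in J$. It follows in both cases that

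$$P(s)\le CHe^{-\operatorname{dist}(s,J)/2}, \tag{13}$$

and that $P(s_R)/H\to1$ for any points $s_R\in J$ whose distance from the endpoints of $J$ tends to infinity.

By (11) and (13), the measures $H^{-1}\nu(s_R+\cdot)$ give uniformly bounded mass to unit intervals. Any vague limit $\nu'$ of them satisfies $\operatorname{sech}^{d/2}*\,\nu'=1$. The Fourier transform of $\operatorname{sech}^{d/2}$ is a multiple of $|\Gamma(\frac14d+\frac12i\xi)|^2$, which has no zeros. Wiener's Tauberian theorem therefore shows that $\nu'$ is $B_d^{-1}$ times Lebesgue measure. Hence

$$(q*\nu)(s_R)/H\to\gamma/B_d.$$

Also $|q|*\nu\le CP$ everywhere.

The function $\int\delta_A\,\mu(dA)$ is spherically symmetric, so by (10) its squared norm is $\omega^{-1}\int(q*\nu)^2$. By the preceding paragraph, (12) and (13), this is asymptotic to $\kappa^2$. The same formula with $|q|$ in place of $q$ gives the second part of (8).

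*Proof of (9).* Define $G>0$ by

$$\log G(s)=\max\{-T^{-1/2}\operatorname{dist}(s,J),\ \ \log\log T-T^{-1/2}\operatorname{dist}(s,\partial J)\}.$$

Then $\int G^2=\Lambda+O(T^{1/2}\log^2T)\sim\Lambda$. Since $\log G$ has Lipschitz constant $T^{-1/2}$, we have, uniformly in $t$,

$$\int G(s+t)\,q(s)\,ds\sim\gamma G(t),\qquad\int G(s+t)\operatorname{sech}^{d/2}s\,ds\sim B_dG(t).$$

Integration with respect to $\nu_A(dt)$ gives $\langle\tilde G,\delta_A\rangle\sim(\gamma/B_d)\int GP_A$, uniformly in $A$. By (12), a multiple of $\tilde G$ will satisfy (9) provided that

$$\int GP_A\ge\{1-o(1)\}H\Lambda\quad\text{uniformly over }\mathcal A_R. \tag{14}$$

Given $A\in\mathcal A_R$, put

$$y=\alpha_{m+1},\qquad D=\sum_{i=1}^m\{T-(\alpha_i-\alpha_{d+1-i})\}.$$

Each summand is non-negative. Hence the first $m$ coordinates lie within $D$ of $\alpha_1$, the last $m$ lie within $D$ of $\alpha_d$, and $T-D\le\alpha_1-\alpha_d\le T$. Because $\sum\alpha_i=0$, the outer coordinates are $\pm\frac12T+O(D)$ for even $d$, and $\pm\frac12T-y/(2m)+O(D)$ for odd $d$. In particular $\operatorname{dist}(y,J)\le CD$.

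Since $\sum|\alpha_i-y|=mT-D$, integration over $[y,y+1]$ gives

$$\int GP_A\ge c\,G(y)R^{-m/2}e^{D/2}. \tag{15}$$

If $D\ge8\log T$, the right side is at least $cR^{-m/2}e^{D/4}\ge cR^{-m/2}T^2$ for large $R$, and (14) holds.

Suppose then that $D<8\log T$. When $s$ lies between the two outer groups, at distance at least $\frac12T^{1/2}$ from both, the product of the outer factors is at least $\{1-o(1)\}2^mR^{-m/2}$. There are three cases.

- If $d$ is even, integrate over $|s|\le\frac12T-T^{1/2}$, where $G\ge1$. This gives (14).
- If $d$ is odd and $\operatorname{dist}(y,\partial J)\ge2T^{1/2}$, then $y\in J$. Integrate over $|s-y|\le T^{1/2}$. The middle factor contributes $B_1-o(1)$, which gives (14).
- If $d$ is odd and $\operatorname{dist}(y,\partial J)<2T^{1/2}$, then $G(y)\ge e^{-2}\log T$. Now (15) gives (14), because $H\Lambda=O(R^{-m/2})$. ∎

We can now estimate the probability that the error at one point exceeds a given level for every shape.

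**PROPOSITION 1.** *Let $R\to\infty$, and let $w=w_R$ be measurable functions with $\sup|w-1|\to0$. Put $Z(A)=\int\delta_A\,w^{1/2}\,dW$, where $W$ is white noise on $\mathbb R^d$. Then, uniformly in $b\ge-\sigma u$,*

$$\kappa\Big[-2\log\operatorname{pr}\Big\{\min_{\mathcal A_R}Z\ge b\Big\}\Big]^{1/2}=b+\sigma u+o(|b|+u). \tag{16}$$

*Proof.* By (7) and (a), $Z$ has a continuous version. Its variance is $\sigma^2+o(1)$ uniformly. Its Cameron–Martin shifts are the functions $A\mapsto\langle\phi,w^{1/2}\delta_A\rangle$, and the norm of a shift is the least $\|\phi\|$ which produces it. Fix $0<\epsilon<\frac14$, and take $R$ large.

*Lower bound for the probability.* Put $a=(1+2\epsilon)\sigma u$. The distance $\|\delta_A-\delta_{A'}\|$ is unchanged when both shapes are multiplied on the left by a third. So (7) and (a) show that $\mathbb E\sup|Z|\le C$ on each covering set of Lemma 1. By (b), $|Z|$ exceeds $a$ somewhere on such a set with probability at most $e^{-(1+\epsilon)u^2/2}$. Then (c) and (4) give

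$$\operatorname{pr}\Big(\max_{\mathcal A_R}|Z|\le a\Big)\ge\exp\{-CR^vT^{d-2}e^{-(1+\epsilon)u^2/2}\}\ge\exp(-\kappa^{-2}).$$

Translate this set of paths by the shift with $\phi=(b+a)w^{-1/2}g$. By (9), every translated path has minimum at least $b$. The original set is symmetric, so the Cameron–Martin formula and Jensen's inequality show that translation multiplies its probability by at least $e^{-\|\phi\|^2/2}$. The left side of (16) is therefore at most

$$\{1+o(1)\}\{b+(1+2\epsilon)\sigma u\}+2^{1/2}. \tag{17}$$

*Upper bound for the probability.* We show that the shapes at which $Z$ is very negative already carry a measure of nearly minimal energy.

Put $t=(1-\epsilon)u$ and $p=\Phi(-t)$. Let $\eta(A)$ be the indicator of the event $Z(A)\le-t\{\operatorname{var}Z(A)\}^{1/2}$. Define a random number and a random element of $L^2$ by

$$Q=p^{-1}\int\eta(A)\,\mu(dA),\qquad F=p^{-1}\int\eta(A)\,\delta_A\,\mu(dA).$$

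Then $\mathbb EQ=1$. Writing $k(A,A')=p^{-2}\operatorname{cov}\{\eta(A),\eta(A')\}$, we have

$$\operatorname{var}Q=\iint k\,d\mu\,d\mu,\qquad\mathbb E\|F\|^2=\Big\|\int\delta_A\,d\mu\Big\|^2+\iint\langle\delta_A,\delta_{A'}\rangle\,k\,d\mu\,d\mu.$$

Take $S=u^6$. If $A'\notin A\mathcal A_S$, the correlation $\chi$ of $Z(A)$ and $Z(A')$ is $O(u^{-3})$, by (6). The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner. Since $p\ge ct^{-1}e^{-t^2/2}$, such pairs satisfy

$$|k|\le Cp^{-2}|\chi|\,e^{-t^2/(1+|\chi|)}\le Ct^2|\chi|\,e^{t^2|\chi|}=o(1).$$

For the remaining pairs use $|k|\le1/p$. By (5) and (4), they contribute at most $Cu^{6v+6}R^{-v}/p=o(\kappa^2)$ to either double integral. Both parts of (8) now give

$$\operatorname{var}Q\to0,\qquad\mathbb E\|F\|^2\sim\kappa^2.$$

By the inequalities of Chebyshev and Markov, the set $\mathcal E$ of paths for which $Q\ge1-\epsilon$ and $\|F\|\le(1+\epsilon)\kappa$ has probability at least $\epsilon$.

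Put $b'=b+(1-2\epsilon)\sigma u$, and suppose that $b'>0$. Take a path in $\mathcal E$, and any $\phi$ whose shift raises the minimum of that path to $b$ or more. Wherever $\eta(A)=1$ the shift must be at least $b'$. Hence

$$\langle\phi,w^{1/2}F\rangle\ge Qb',\qquad\text{and so}\qquad\|\phi\|\ge\frac{(1-\epsilon)\,b'}{(1+\epsilon)\,\kappa\sup w^{1/2}}>\frac{(1-3\epsilon)\,b'}{\kappa}.$$

By (b),

$$\operatorname{pr}(\min Z\ge b)\le1-\Phi\{\Phi^{-1}(\epsilon)+(1-3\epsilon)b'/\kappa\}.$$

The left side of (16) is therefore at least $(1-3\epsilon)b'-o(1)$. This bound is trivial when $b'\le0$. Combine it with (17) and let $\epsilon\to0$. ∎

To pass from one point to the whole interval, put

$$\rho_0(x,A)=h^{-d}\int\delta_A\{h^{-1}(x-t)\}f(t)^{1/2}\,W(dt).$$

Comparison of covariances shows that we may take $\rho=\rho_0-\zeta\,\mathbb Ef_n$, where $\zeta=\int f^{1/2}dW$ is standard normal. Since $f$ is bounded,

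$$\sup_{x,A}|\rho-\rho_0|=O_p(1). \tag{18}$$

The function $\sigma u/\kappa$ of $R$ is regularly varying with index $\frac12m$. Substitution shows that its value at $R_c$ is asymptotic to $(2L)^{1/2}$. Consequently, if $R\to\infty$ and $R\le2R_c$,

$$\frac{\sigma u}{\kappa(2L)^{1/2}}=\Big(\frac R{R_c}\Big)^{m/2}+o(1). \tag{19}$$

In this range $u=O(\kappa L^{1/2})$, $\kappa L^{1/2}\to\infty$, and eventually $R\le L^2$.

Give $I\times\mathcal A_R$ the metric $\Delta=R(\|A-A'\|+|x-x'|/h)$. By (7), the increments of $h^{d/2}\rho_0$ have standard deviation at most $C\Delta$. So (a) gives, for $0<a\le1$,

$$\mathbb E\sup_{\Delta\le a}h^{d/2}|\rho_0(x,A)-\rho_0(x',A')|\le Ca\{L+\log(1/a)\}^{1/2}. \tag{20}$$

**PROPOSITION 2.** *Suppose that $R\to\infty$ and $R\le2R_c$. Let $\rho_1$ be a continuous process on $I\times\mathcal A_R$ with $\sup|\rho_1-\rho_0|=o_p(h^{-d/2})$. Then, for either sign and any fixed interval $I_0\subset I$ with non-empty interior,*

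$$\frac{h^{d/2}}{\kappa(2L)^{1/2}}\ \sup_{x\in I_0}\ \min_{A\in\mathcal A_R}\frac{\pm\rho_1(x,A)}{f(x)^{1/2}}=1-\Big(\frac R{R_c}\Big)^{m/2}+o_p(1). \tag{21}$$

*Proof.* It is enough to treat $+\rho_0$. For $x\in I$, let $w_x(z)=f(x-hz)/f(x)$ if $|z|\le RL$, and let $w_x(z)=1$ otherwise. Since $hRL\to0$, uniform continuity gives $\sup_{x,z}|w_x(z)-1|\to0$.

Let $Z_x$ be the process of Proposition 1 with weight $w_x$ and with the following white noise. On $|z|\le RL$ it is obtained from $W$ by the substitution $t=x-hz$ and normalization. Elsewhere it is a fresh independent noise, one for each of the finitely many points $x$ used below.

If $|z|>RL$ then $|A^{-1}z|>L$. Therefore

$$Z_x(A)-h^{d/2}f(x)^{-1/2}\rho_0(x,A)$$

has standard deviation $O(e^{-cL^2})$. By (7) and (a), its maximum modulus over $\mathcal A_R$ and over any $e^{2L}$ points $x$ is $o_p(1)$.

Fix $0<\epsilon<1$, and put $b_\pm=(1\pm\epsilon)\kappa(2L)^{1/2}-\sigma u$. Proposition 1 gives, uniformly in $x$,

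$$\operatorname{pr}(\min Z_x\ge b_\pm)=\exp\{-(1\pm\epsilon)^2L+o(L)\}. \tag{22}$$

The interval $I_0$ contains $e^{L+o(L)}$ points at mutual distances greater than $2hRL$. The corresponding processes $Z_x$ are independent. By (22), at least one of them has minimum $b_-$ or more, with probability tending to one.

On the other hand, $I_0$ has a net of mesh $h/(RL)$ with $e^{L+o(L)}$ points. By (22), with probability tending to one, $\min Z_x<b_+$ at all of them. By (20) and the uniform continuity of $f$, the bound $b_++o_p(\kappa L^{1/2})$ then holds for $h^{d/2}f(x)^{-1/2}\min_A\rho_0(x,A)$ throughout $I_0$.

Since $\epsilon$ is arbitrary, (19) completes the proof. ∎

*Proof of Theorems A and B.* By (18), Proposition 2 applies to $\rho$. Since $\mathcal A_R$ is connected,

$$\min_A|\rho(x,A)|=\max\Big[0,\ \min_A\rho(x,A),\ \min_A\{-\rho(x,A)\}\Big]. \tag{23}$$

Note also that $E_n$ is non-increasing in $R$.

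Suppose that $\liminf R/R_c>1$. We may replace $R$ by $\min(R,2R_c)$. With probability tending to one, the right side of (21) is then negative for both signs, with $I_0=I$. By (23), $E_n=0$. This proves the first part of Theorem B, and also Theorem A along any subsequence on which $R>2R_c$.

Now let $R\to\infty$ with $R\le2R_c$. The upper bound in Theorem A follows from (21) with $I_0=I$, from (23), and from $f\le M$. For the lower bound, use an interval $I_0$ on which $f>M-\epsilon$, and let $\epsilon\to0$.

Finally, if $\limsup R/R_c<1$, apply Theorem A with $\max(R,\frac12R_c)$ in place of $R$. Since $\kappa L^{1/2}\to\infty$, the second part of Theorem B follows. ∎

This argument applies to any process $\rho_1$ allowed in Proposition 2. Theorem C therefore requires only an approximation.

We use Zaitsev's inequality, in the form given in (**2**), inequality (1.1). Consider a sum of independent centred vectors in $\mathbb R^k$, each of length at most $\tau$. For each $z>0$ it can be coupled with a centred normal vector of the same covariance, so that their distance exceeds $z$ with probability at most

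$$C_1k^2\exp\{-C_2z/(k^2\tau)\}, \tag{24}$$

where $C_1$ and $C_2$ are universal.

**LEMMA 3.** *Suppose that $R\le2R_c$ and that $nh^d/(\log n)^K\to\infty$ for every $K$. For each $n$ the sample and $\rho_0$ can be constructed together so that*

$$\sup_{I\times\mathcal A_R}|n^{1/2}(f_n-\mathbb Ef_n)-\rho_0|=o_p(h^{-d/2}).$$

*Proof.* Put $\ell=\log n$, so that eventually $L\le\ell$ and $R\le\ell^2$. Let

$$\psi_{x,A}(t)=(nh^d)^{-1/2}\delta_A\{h^{-1}(x-t)\}.$$

We must approximate $\sum_{i\le n}\psi(X_i)-n\int\psi f$ by $h^{d/2}\rho_0$ to within $o_p(1)$.

By (7), an increment of this sum over distance $\Delta$ has variance at most $C\Delta^2$, and summands bounded by $C\Delta(nh^d)^{-1/2}$. Apply Bernstein's inequality to all pairs in a net of $\Delta$-mesh $n^{-2}$, which has polynomially many points. Between net points use the trivial bound $Cn\Delta$. With probability tending to one, every increment is then at most $C\ell^{1/2}\Delta+o(1)$. By this and (20), it suffices to work on a product net $\mathcal N$ of $\Delta$-mesh $1/\ell$.

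Next let the sum run to an independent Poisson variable $N$ of mean $n$, keeping the centring $n\int\psi f$. Given $N$, the change is a sum of $|N-n|=O_p(n^{1/2})$ independent terms. It has mean $O_p(h^{d/2})$, variance $O_p(n^{-1/2})$ and summands bounded by $C(nh^d)^{-1/2}$. By Bernstein's inequality it is $o_p(1)$ uniformly on $\mathcal N$.

Divide $\mathbb R^d$ into cubes of side $hR\ell$. Outside the cube containing $x$ and its neighbours, $|\psi_{x,A}|\le Ce^{-c\ell^2}$. That part of $\psi_{x,A}$ may be discarded from both the Poisson and the Gaussian integral, with error $o_p(1)$ uniformly on $\mathcal N$. At most $Cn$ cubes remain in use, and each serves $k\le\ell^C$ members of $\mathcal N$.

The centred Poisson integrals over one cube form a vector in $\mathbb R^k$. By binomial approximation, it is a limit, in law and in covariance, of sums to which (24) applies with $\tau=Ck^{1/2}(nh^d)^{-1/2}$. The couplings are tight, so (24) passes to the limit. With $z=1/\ell$, the failure probability is $o(1/n)$.

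Make these couplings independently for the different cubes. The normal vectors then have the joint law of the corresponding white noise integrals. With probability tending to one, the total coupling error at every point of $\mathcal N$ is at most $3^d/\ell$. The sample and $W$ are completed from their conditional distributions. ∎

*Proof of Theorem C.* By Lemma 3, Proposition 2 applies to $n^{1/2}(f_n-\mathbb Ef_n)$. The deduction of Theorems A and B, which used that proposition only for $R\le2R_c$, is unchanged.

Under the additional assumptions, Taylor's theorem and the symmetry of $\delta$ give, for $R\le2R_c$,

$$\sup_{I\times\mathcal A_R}|\mathbb Ef_n(x,A)-f(x)|\le Ch^2R^2\le Ch^2L^4=o\{(nh^d)^{-1/2}\}.$$

Hence Proposition 2 applies to $n^{1/2}(f_n-f)$ as well. ∎
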